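# The Scaled Projected Reduced-Gradient Method without Nondegeneracy: Only Two Scaling Exponents Survive

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tseng proved global convergence of the scaled projected reduced-gradient method under primal nondegeneracy, and asked whether this assumption can be relaxed. We answer the question for his direction with scaling exponent $\theta\ge1$, when the method starts at a positive point and the Armijo search begins at a fraction $s\in(0,1)$ of the step to the boundary. For $\theta=1$, the assumption can be dropped. For $\theta=2$ and $n$ variables, it can be dropped if $s\le 1/n$, and this order is sharp even for linear programs. For every other $\theta$ and every $s$, the method converges to a nonoptimal point on some problem with eight variables and a $C^\infty$ strongly concave objective. Moreover, for every $\theta>1$ and every $s\in(0,1]$, it fails on some linear program from an open set of starting points.

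**Key words.** Linearly constrained optimization, reduced gradient, affine scaling, degeneracy, jamming, step fraction.

## 1 Introduction

We study the problem

$$\max_{x\in X} f(x),\qquad X:=\{x\in\Re^n\mid A'x=0,\ ex=1,\ x\ge0\}, \tag{1}$$

where $f$ is continuously differentiable, $e$ is a row vector of ones, and $A:=\left[\begin{smallmatrix}A'\\ e\end{smallmatrix}\right]\in\Re^{m\times n}$ has rank $m$.

Extending a method of Bomze [2] for the simplex, Tseng [11] introduced the scaled projected reduced-gradient (SPRG) method. We consider the version in [11, Section 2.2]. Fix $\theta\ge1$, let $D=\mathrm{diag}(x)^\theta$, and call $x\in X$ *regular* if $ADA^T$ is invertible. At a regular point, set

$$\Pi(x)=I-DA^T(ADA^T)^{-1}A,\qquad r(x)=\Pi(x)^T\nabla f(x),\qquad d(x)=\Pi(x)r(x)^+. \tag{2}$$

If $r(x^k)\le0$, then $x^k$ is stationary and the method stops. Otherwise $x^{k+1}=x^k+\alpha^kd^k$, where $d^k=d(x^k)$ and $\alpha^k$ is the first number $\alpha$ among $s\bar\alpha^k,\ s\bar\alpha^k\beta,\ s\bar\alpha^k\beta^2,\dots$ with

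$$f(x^k+\alpha d^k)\ge f(x^k)+\sigma\alpha\nabla f(x^k)^Td^k. \tag{3}$$

Here $\bar\alpha^k$ is the largest feasible step, $\beta,\sigma\in(0,1)$, and $s\in(0,1]$ is the *step fraction*.

By [11, Theorem 1], all cluster points are stationary, for every $\theta$ and $s$, provided that every point of $X$ is regular. This proviso is primal nondegeneracy, and the first question in [11, Section 7] is whether it can be relaxed. It is not needed to run the method: if $x^0>0$ and $s<1$, then all iterates are positive, hence regular.

For affine scaling in linear programming, the corresponding assumption was removed for short steps by Tsuchiya [13] and Tseng and Luo [12], and for all fractions up to $2/3$ by Tsuchiya and Muramatsu [14]. Saigal [8] studied other scaling exponents. Beyond $2/3$ the dual estimates can diverge [3], and Mascarenhas [6] obtained a nonoptimal limit with fraction $0.999$. Failures are also known on semi-infinite programs, for any positive step [15], and on semidefinite programs [7]. These results suggest that, on polytopes, some absolute step fraction should make the SPRG method convergent. We show that this is false whenever $\theta>1$. We know of no earlier analysis of the SPRG method under degeneracy.

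Call $s\in(0,1)$ *safe* for $(\theta,n)$ if all cluster points are stationary for every problem (1) with at most $n$ variables, every positive $x^0\in X$, and all $\beta,\sigma$. Theorems 1–3 give the following classification, where $C_2$ is an absolute constant.

| Exponent | Safe step fractions in $(0,1)$ |
|---|---|
| $\theta=1$ | all |
| $\theta=2$ | all $s\le1/n$, and no $s\ge C_2/n$ |
| $\theta>1$, $\theta\ne2$ | none, if $n\ge8$ |

The two surviving exponents happen to be the two tested in [11]. Informally, the reason for the classification is as follows. Near a degenerate face $\{x_N=0\}$, the method tends to increase $\sum_{j\in N}x_j^{2-\theta}/(2-\theta)$, read as $\sum_{j\in N}\log x_j$ when $\theta=2$. For $\theta=1$ this function is linear, so the step length is immaterial. For $\theta>1$ it is strictly concave. A small $s$ limits the relative decrease of each variable but not its relative increase, so the function can fall.

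Our use of a local potential follows Tsuchiya [13]. Symmetric, self-similar orbits go back to [3, 6]. Fitting a smooth objective to a prescribed trajectory is in the spirit of Bolte and Pauwels [1], although our construction is different.

Throughout, $\|\cdot\|$ is the Euclidean norm, $y^+=\max\{0,y\}$ componentwise, and $C,C'$ denote positive constants independent of $k$. We say that the method *jams* if $\{x^k\}$ converges to a nonstationary point.

## 2 Global convergence for $\theta=1$ and $\theta=2$

We first record the properties of (2) that do not depend on nondegeneracy.

**Lemma 1** *Let $x\in X$ be regular, and write $r=r(x)$, $d=d(x)$.*

**(a)** *$r$ is the unique vector in $\nabla f(x)+\mathrm{range}\,A^T$ with $ADr=0$, and $d$ is the unique vector in $r^++D\,\mathrm{range}\,A^T$ with $Ad=0$. Also, $\nabla f(x)^Td=\|r^+\|^2$.*

**(b)** *$\|\Pi(x)\|$ is bounded by a constant depending only on $A$.*

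**Proof.** Part (a) is immediate from (2). Stewart [9] and Todd [10] proved that, for $A$ of full row rank, $DA^T(ADA^T)^{-1}$ is bounded over all positive diagonal $D$. Part (b) follows by continuity. ■

**Theorem 1** *Let $\{x^k\}$ be an infinite sequence of regular points generated by the SPRG method. Suppose that either (i) $\theta=1$ and $0<s\le1$, or (ii) $\theta=2$, $x^0>0$ and $0<s\le1/n$. Then every cluster point of $\{x^k\}$ is stationary.*

**Proof.** Suppose that $\bar x$ is a nonstationary cluster point, and let $p^k=r(x^k)^+$. There are $\epsilon,\delta>0$ such that $\|p^k\|\ge\delta$ whenever $\|x^k-\bar x\|\le\epsilon$. Otherwise Lemma 1 would give a limit $\bar r\le0$ in $\nabla f(\bar x)+\mathrm{range}\,A^T$ with $\sum_j\bar x_j^\theta\bar r_j=0$, making $\bar x$ stationary. For such $k$, (3) and Lemma 1 yield

$$\alpha^k+\|x^{k+1}-x^k\|\le C\big(f(x^{k+1})-f(x^k)\big).$$

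Since $f(x^k)\uparrow f(\bar x)$, the iterates stay in the $\epsilon$-ball once they come close enough to $\bar x$. Summing gives

$$x^k\to\bar x,\qquad \sum_k\alpha^k<\infty. \tag{4}$$

Let $J=\{j\mid\bar x_j>0\}$ and let $N$ be its complement. Write $p^k-d^k=D\pi^k$, where $\pi^k=A^T(ADA^T)^{-1}Ap^k$ and $D$ is evaluated at $x^k$.

If $A_J$ has rank $m$, then $\{\pi^k\}$ is bounded, so $d^k_j\ge-Cx^k_j$ for all $j$ and $\bar\alpha^k\ge1/C$. By (4), the trial step $\alpha^k/\beta$ violates (3) for all large $k$. This is impossible, since $\alpha^k\to0$, $\{d^k\}$ is bounded, $\nabla f$ is continuous, and $\nabla f(x^k)^Td^k\ge\delta^2$.

Thus $A_J$ has rank less than $m$, and regularity gives $x^k_N\ne0$ for all $k$. Since $A_Nx_N^k=A_J(\bar x_J-x_J^k)$ lies in the range of $A_J$, there is $v\in\ker A$ with $v_N=x^k_N$ and $\|v_J\|\le C\|x^k_N\|$. We have $v^T\pi^k=0$, and $\{\pi^k_J\}$ is bounded by Lemma 1(b). Hence

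$$\Big|\sum_{j\in N}x^k_j\pi^k_j\Big|\le C\sum_{j\in N}x^k_j. \tag{5}$$

In case (i), (5) and $p^k\ge0$ give $\sum_Nx_j^{k+1}\ge(1-C\alpha^k)\sum_Nx_j^k$. Since $\sum_k\alpha^k<\infty$, these positive sums cannot tend to zero. This contradicts (4).

In case (ii), note that $m\ge2$ because $A_J\neq0$. Also $n>m$ because $X$ is not a single point. Thus $s\le1/3$ and $x^k>0$. Fix $k$ and set $u_j=\alpha^kd_j^k/x_j^k\ge-s$ and $q_j=\alpha^kp_j^k/x_j^k\ge0$. Then $u^T(q-u)=(\alpha^k)^2(d^k)^T\pi^k=0$. Using $q_J=O(\alpha^k)$ and (5), we obtain

$$\|u_N\|\le\|q\|\le\sum_jq_j\le\sum_Nu_j+C'\alpha^k. \tag{6}$$

We claim that

$$\sum_N\log(1+u_j)\ge-C'\alpha^k. \tag{7}$$

If $\|u_N\|\le2(1-s)$, this follows from (6) and $\log(1+u_j)\ge u_j-u_j^2/(2(1-s))$.

Otherwise, write $\sum_N(-u_j)^+=(1-s)\zeta$. Since $|N|s\le(n-1)s\le1-s$, we have $0\le\zeta\le1$. The negative $u_j$ contribute at least $-\zeta$ to (7). By (6), $\sum_Nu_j^++C'\alpha^k\ge(1-s)(2+\zeta)$. Therefore

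$$\sum_N\log(1+u_j)\ge\log\Big(1+\sum_Nu_j^+\Big)-\zeta\ge\Big[\log\big(1+\tfrac23(2+\zeta)\big)-\zeta\Big]-C'\alpha^k.$$

The bracket is concave in $\zeta$ and positive at $\zeta=0$ and $\zeta=1$. This proves (7).

Summing (7) over $k$ shows that $\sum_N\log x^k_j$ is bounded below, again contradicting (4). ■

## 3 Polytopes with a degenerate edge

All our examples have the following form. Let $G\in\Re^{(n-2)\times\ell}$ have rank $\ell<n-2$, with $Gy>0$ for some $y$. Define

$$K=\{y\mid Gy\ge0\},\qquad K^*=\{G^Tq\mid q\ge0\},\qquad c=G^Te^T.$$

Then $K^*$ is the dual cone of $K$. Take $A_0$ of full row rank with $\ker A_0=\mathrm{range}\,G$, and let $A'=[A_0\ \ 0\ \ 0]$. This gives

$$X=\{(Gy,z,w)\mid y\in K,\ z\ge0,\ w\ge0,\ c^Ty+z+w=1\}. \tag{8}$$

The iterates will approach the edge $y=0$ so quickly that $z$ hardly moves.

To describe the limiting dynamics, let $D_y=\mathrm{diag}(Gy)^\theta$, and call $y\in K$ regular if $A_0D_yA_0^T$ is invertible. Define $\Pi_0$ from $A_0$ and $D_y$ as in (2), and define $\hat r(y)$, $v(y)$, $h(y)$ by

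$$\hat r=-\Pi_0^Te^T,\qquad Gv=D_y\hat r,\qquad Gh=\Pi_0\hat r^+.$$

These functions are continuous and homogeneous of degrees $0$, $\theta$, $0$, respectively. Since $\Pi_0G=G$,

$$G^T\hat r=-c,\qquad c^Tv=-\hat r^TD_y\hat r\le0,\qquad c^Th=-\|\hat r^+\|^2. \tag{9}$$

If $Gy>0$, then with $H(y):=G^TD_y^{-1}G$ we have

$$v=-H^{-1}c,\qquad h=H^{-1}G^TD_y^{-2}(Gv)^+. \tag{10}$$

When $\hat r^+\ne0$, some component of $Gh$ is negative by (9), and we define the *cone step*

$$F(y)=y+s\,h(y)\min_{j:(Gh)_j<0}\frac{(Gy)_j}{-(Gh)_j}. \tag{11}$$

The next lemma transfers the behavior of $F$ to a linear program.

**Lemma 2** *Let $\theta>1$ and let $f(x)=z$ on (8), so that the optimal value is $1$. Let $S$ be a permutation matrix such that $GS$ is a row permutation of $G$. Put $\Sigma=\{y\in K\mid c^Ty=1\}$ and $\hat F(y)=S^{-1}F(y)/c^TF(y)$.*

**(a)** *Suppose that $\bar y\in\Sigma$, $G\bar y>0$, $\hat r(\bar y)$ has a positive component and no zero component, one row alone attains the minimum in (11) at $\bar y$, and $\hat F(\bar y)=\bar y$. Then the method jams from some positive starting point.*

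**(b)** *Let $U\subseteq\Sigma$ be a nonempty compact set of regular points at which $\hat r^+\ne0$, and at which $(Gh)_j>0$ whenever $(Gy)_j=0$. Suppose that $\hat F$ maps $U$ into its interior relative to $\Sigma$. Then the method jams from a nonempty set of positive starting points that is open in $X$.*

*In both cases, $\lim_kf(x^k)$ can be made arbitrarily close to $0$.*

**Proof.** Let $y$ be regular and $z,w>0$. Then $x=(Gy,z,w)$ is regular, and checking the conditions of Lemma 1(a) with (9) gives

$$r(x)=(\lambda\hat r,\ 1-\lambda,\ -\lambda),\qquad d(x)=\big(G(\lambda h+\mu v),\ 1-\lambda-\mu z^\theta,\ -\mu w^\theta\big),$$

where

$$\lambda=\frac{z^\theta}{z^\theta+w^\theta-c^Tv}\in(0,1),\qquad \mu=\frac{1-\lambda-\lambda\|\hat r^+\|^2}{z^\theta+w^\theta-c^Tv}.$$

Fix $\bar z\in(0,1)$, take $z$ near $\bar z$, and write $y=t\hat y$, with $\hat y\in\Sigma$ near $\bar y$ in case (a) and $\hat y\in U$ in case (b). The direction in $y$ is a positive multiple of $h(\hat y)+t^\theta(\mu/\lambda)v(\hat y)$. For small $t$, the largest feasible step is $O(t)$ and is determined by a row of $G$. Since $f$ is linear, (3) accepts the first trial step.

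The method commutes with the symmetry $S$. One iteration followed by $S^{-1}$ is a map of the form

$$\Phi(t,\hat y,z)=\big(t\,[c^TF(\hat y)+o(1)],\ \ \hat F(\hat y)+o(1),\ \ z+O(t)\big) \tag{12}$$

as $t\downarrow0$, uniformly in $\hat y$ and $z$. By (9), $c^TF(\hat y)<1$.

(a). Replace $t^\theta$ by $|t|^\theta$ in the formulas above. Since $\theta>1$, the hypotheses make $\Phi$ a $C^1$ map near its fixed point $(0,\bar y,\bar z)$.

We use the stable manifold theorem in the following form [4, Section 5], which requires neither invertibility nor hyperbolicity. Let $E^s$ be the spectral subspace of the Jacobian of a $C^1$ map at a fixed point, for the eigenvalues of modulus less than $1$. Then there is a local $C^1$ manifold through the point, with tangent space $E^s$, whose orbits stay in a prescribed neighborhood and converge to the point.

By (12), the coordinate functional $t$ is a left eigenvector of the Jacobian, with eigenvalue $c^TF(\bar y)\in(0,1)$. It therefore vanishes on the complementary spectral subspace, and so does not vanish on $E^s$. Hence the manifold contains a point with $t>0$. Along its orbit, $t$ stays positive and $x^k\to(0,\bar z,1-\bar z)$.

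(b). By compactness and (12), there is $\rho<1$ such that, for small $t$, each iteration keeps $\hat y$ in $U$ and multiplies $t$ by a factor in $(0,\rho]$. If the initial value $t_0$ is small, induction shows that this continues forever and that $z$ changes by $O(t_0)$ in total. Thus $x^k$ converges to a point with $z$ near $\bar z$.

Since $\bar z\in(0,1)$ was arbitrary, the last assertion follows. ■

## 4 Jamming on linear programs

**Theorem 2** *For every $\theta>1$ there is a constant $C_\theta$ such that the following hold for every $s\in(0,1]$ and all $\beta,\sigma$.*

**(a)** *There is a linear program (1) with $n\le C_\theta/s$ on which the SPRG method jams from some positive starting point.*

**(b)** *There is a linear program (1), possibly larger, on which it jams from a nonempty open set of positive starting points in $X$. For $s=1$, one can take $n=6$.*

*In each example $f(X)=[0,1]$, and the limiting value can be arbitrarily close to $0$.*

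We prove the theorem in three parts.

### 4.1 Full steps

Let $s=1$, and let $Gy=(y_1,\ y_2,\ y_1+\epsilon y_2,\ \epsilon y_1+y_2)$, where $\epsilon>0$ is so small that

$$\epsilon^{1-\theta}+\epsilon>2+\epsilon^{2-\theta}.$$

Then $K$ is the nonnegative quadrant, all its nonzero points are regular, and $c=(2+\epsilon)e^T$.

At $y=(0,1)$, the equation $Gv=D_y\hat r$ forces $v=-\kappa y$ for some $\kappa$. Hence $\hat r_j=-\kappa(Gy)_j^{1-\theta}$ for $j=2,3,4$. Solving $G^T\hat r=-c$ gives

$$\kappa=\frac{2+\epsilon}{2+\epsilon^{2-\theta}},\qquad \hat r_1=\kappa\big(\epsilon^{1-\theta}+\epsilon-2-\epsilon^{2-\theta}\big)>0.$$

Since $(Gy)_1=0$, we have $h_1=\hat r_1>0$. Then $h_2<0$ by (9). So $F$ sends every nearby point of $K$ to the ray through $(1,0)$. Lemma 2(b) applies, with $S$ exchanging $y_1$ and $y_2$ and with $U$ a short segment at the end of $\Sigma$. This proves Theorem 2 for $s=1$.

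For example, $\theta=2$ and $\epsilon=1/3$ give $F(0,1)=(9/10,0)$.

### 4.2 Short steps

Let $s<1$. Let $G$ have the $2\ell$ rows

$$y_j,\qquad y_j+\gamma\,ey\qquad(j=1,\dots,\ell),$$

where $\gamma>0$ will be chosen last, and let $Sy=(y_2,\dots,y_\ell,y_1)$. Here $c=(2+\gamma\ell)e^T$. We seek a step in which the smallest coordinate becomes the largest while all the others decrease slightly.

Define

$$a(u)=\frac1{u^{-\theta}+(u+1)^{-\theta}},\qquad b(u)=(u+1)^{-\theta},$$

so that $u^\theta/2\le a(u)\le u^\theta$ and $a(u)b(u)\le1$. Write $a_j=a(y_j)$, $b_j=b(y_j)$ and $\iota=(0,\dots,0,1)^T$. If $y>0$ and $\gamma ey=1$, then for every $\Delta\in\Re^\ell$,

$$(H\Delta)_j=\frac{\Delta_j}{a_j}+b_j\gamma e\Delta+\gamma\sum_ib_i(\Delta_i+\gamma e\Delta). \tag{13}$$

*Signs of the reduced gradient.* Suppose also that $y_1>\dots>y_\ell$, and let $\kappa=-\gamma ev$, which is positive by (10). By (10) and (13), $v_j/a_j-\kappa b_j$ is independent of $j$. Together with $ev=-\kappa ey$, this gives

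$$v_j=\kappa a_j(\Lambda-b_\ell+b_j),\qquad \Lambda:=\frac{\sum_ia_i(b_\ell-b_i)-ey}{\sum_ia_i}. \tag{14}$$

The components of $Gv$ are $v_j$ and $v_j-\kappa$. Consequently, if

$$0<\Lambda<\min\{b_\ell-b_{\ell-1},\ 1/a_\ell\}, \tag{15}$$

then $\hat r$ is positive in the row $y_\ell$ and negative in all other rows. In that case $h$ is a positive multiple of $H^{-1}\iota$.

*A family of candidate steps.* Given $R>0$ and small $\epsilon\ge0$, define

$$\mu=\frac{sR}{a(R)}+\epsilon b(R),\qquad y_1=R,\qquad y_{j+1}=\frac{y_j-a_j(\mu-\epsilon b_j)}{1-\epsilon}\quad(j<\ell). \tag{16}$$

Set $\gamma=1/ey$ and $\Delta=(1-\epsilon)Sy-y$. Then $\gamma e\Delta=-\epsilon$, $\Delta_1=-sy_1$, and $\Delta_j=-a_j(\mu-\epsilon b_j)$ for $j<\ell$. By (13),

$$(H\Delta)_j=\gamma\,\Gamma(R,\epsilon)\quad(j<\ell),\qquad \Gamma(R,\epsilon):=\sum_ib_i(\Delta_i-\epsilon)-\mu\,ey. \tag{17}$$

When $\epsilon=0$, we have $e\Delta=0$, and hence

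$$\Gamma(R,0)=\mu\Big(\sum_ia_i(b_\ell-b_i)-ey\Big)=\mu\Lambda\sum_ia_i. \tag{18}$$

The function $u/a(u)=u^{1-\theta}+u(u+1)^{-\theta}$ decreases strictly to zero on $[1/(\theta-1),\infty)$, and is bounded away from zero on $(0,1/(\theta-1)]$. Let $L^{\theta-1}=2^{\theta+3}$. We can therefore fix $R_0>1+2^{\theta+3}L^2$, depending only on $\theta$, such that

$$a(u)/u<a(R)/R\qquad\text{whenever }0<u<R,\ R\ge R_0.$$

For $R\ge R_0$ and $\epsilon=0$, it follows that $(1-s)y_j\le y_{j+1}<y_j$, with equality only for $j=1$. Thus:

(P) *We have $y_1>\dots>y_\ell>0$ and $\Delta_\ell>0$. The step $\Delta$ reduces the row $y_1$ by exactly the fraction $s$, and every other row of $G$ has relative decrease less than $s$.*

*A sign change.* Take $\ell=\lceil2R_0^\theta/s\rceil+1$ and $\epsilon=0$. Note that $sR^{1-\theta}\le\mu\le2$ for $R\ge R_0$. At $R=R_0$ we have $y_\ell<1$, since otherwise

$$R_0-1\ge\mu\sum_{j<\ell}a_j\ge(\ell-1)\mu/2\ge R_0.$$

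As $y_\ell\ge(1-s)^{\ell-1}R$, there is $R'>R_0$ at which $y_\ell=1$.

At $R=R'$, consecutive coordinates differ by at least $\mu/2$. Hence at most $1+2(L-1)/\mu\le2L/\mu$ of them are smaller than $L$. The others satisfy $2y_i\le2^{-\theta-1}a_i$. Using $b_\ell=2^{-\theta}$, $a_ib_i\le y_i$ and $\mu\sum_ia_i\ge R'-1$, we obtain

$$\Gamma(R',0)\ge\mu\sum_i(2^{-\theta}a_i-2y_i)\ge2^{-\theta-1}(R'-1)-4L^2>0.$$

As $R\to\infty$, the terms $a_ib_\ell\le(R/y_\ell)^\theta$ stay bounded while $ey\to\infty$. So $\Gamma(R'',0)<0$ for some $R''>R'$.

*The orbit.* For small $\epsilon>0$, property (P) holds throughout $[R',R'']$ by compactness, and $\Gamma(\cdot,\epsilon)$ has a zero $R_\epsilon$ in this interval. At that zero, (17) gives $H\Delta=\varphi\iota$ for some $\varphi$. We have $\varphi>0$ because $\varphi\Delta_\ell=\Delta^TH\Delta>0$. Moreover,

$$\varphi v_\ell=v^TH\Delta=-c^T\Delta>0,$$

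so $\Lambda>0$ by (14).

As $\epsilon\downarrow0$, uniform continuity and (18) show that $\Lambda\to0$ at $(R_\epsilon,\epsilon)$, while the right side of (15) stays bounded away from zero. Thus (15) holds for small $\epsilon$, and $h(y)$ is a positive multiple of $\Delta$. By (P),

$$F(y)=y+\Delta=(1-\epsilon)Sy.$$

Lemma 2(a) applies to $y/c^Ty$. Since $n=2\ell+2\le(4R_0^\theta+6)/s$, Theorem 2(a) follows.

### 4.3 An open set of starting points

Let $s<1$. Carry out (16) with $\epsilon=0$ and with a fraction $s'<\min\{s,1/\theta\}$ in place of $s$, choosing $\ell$ accordingly. By the sign change in (18), some $R\in[R',R'']$ gives a point $\bar y$ satisfying (15). Fix the corresponding $\gamma$, and denote the matrix in (13) by $H_0$. Define $B>\bar y_1$ by $\bar y_\ell+s(B-\bar y_\ell)=\bar y_1$.

Form a new matrix $G$ from the following rows:

- $\nu_1$ copies of each old row;
- $\nu_1\nu_2$ copies of the row $\gamma ey$;
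- one copy of each row $B\gamma ey-y_j$, $j=1,\dots,\ell$.

The symmetry $S$ is preserved, and $c$ remains a positive multiple of $e^T$. By homogeneity, we may work on the slice $\gamma ey=1$ instead of $\Sigma$. All limits below are uniform for $y$ near $\bar y$ on this slice.

As $\nu_1\to\infty$, we have $H/\nu_1\to H_1:=H_0+\nu_2\gamma^2e^Te$, and the contribution of the last $\ell$ rows to (10) vanishes after normalization. By the Sherman–Morrison formula, $H_1^{-1}e^T$ is a positive multiple of $H_0^{-1}e^T$. So in the limit the old rows keep their signs in $Gv$, and the row $\gamma ey$ has negative sign. Thus the direction of $h$ tends to that of $H_1^{-1}\iota$.

As $\nu_2\to\infty$, $H_1^{-1}\iota$ tends to the solution $\Delta$ of $e\Delta=0$, $H_0\Delta-\iota\in\mathrm{span}\{e^T\}$. By (13), $\Delta_j=a_j(\iota_j-a_\ell/\sum_ia_i)$. At $\bar y$, this is a positive multiple of $S\bar y-\bar y$. The latter step reduces the row $B\gamma ey-y_\ell$ by the fraction $s$, and every other row by at most the fraction $s'$. Hence, near $\bar y$, the cone step tends to the map $F_\infty$ given by

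$$F_\infty(y)_\ell=y_\ell+s(B-y_\ell),\qquad F_\infty(y)_j=y_j-\mu(y)a_j\ \ (j<\ell),\qquad \mu(y)=\frac{s(B-y_\ell)}{\sum_{i<\ell}a_i}.$$

It satisfies $F_\infty(\bar y)=S\bar y$, and $\mu(\bar y)$ is the number $\mu$ in (16).

Let $\pi_j=a_j/\sum_{i<\ell}a_i$ and $\zeta_j=\mu(\bar y)a'(\bar y_j)$ for $j<\ell$, and let $\pi_\ell=0$, $\zeta_\ell=s$. The Jacobian of these formulas at $\bar y$ is

$$I-\mathrm{diag}(\zeta)+\pi\zeta^T.$$

Since $0<a'(u)\le\theta a(u)/u$, we have $0<\zeta_j\le\theta s'<1$ for $j<\ell$. So the Jacobian is column stochastic, and its first row is positive. It is therefore a strict contraction in the 1-norm on vectors with zero sum.

It follows that $S^{-1}F_\infty$ maps a small closed 1-norm ball $U$ about $\bar y$ in the slice into its interior. The same is true of $S^{-1}F$ if we take $\nu_2$ large and then $\nu_1$ large. Lemma 2(b) completes the proof of Theorem 2. ■

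## 5 Jamming with eight variables

The linear programs above grow as $s\downarrow0$. For $\theta=2$, Theorem 1 shows that growth is unavoidable, whatever the objective. For other exponents, a nonlinear objective removes it. We first show that any suitable trajectory in $K$ can be realized by a strongly concave objective.

**Lemma 3** *Let $s\in(0,1)$. Suppose that $Gy^k>0$ and $y^{k+Q}=\rho y^k$ for all $k\ge0$, where $Q\ge1$ and $0<\rho<1$. Suppose also that $\Delta^k=y^{k+1}-y^k$ satisfies*

$$H(y^k)\Delta^k\in K^*,\qquad \min_j\frac{(G\Delta^k)_j}{(Gy^k)_j}=-s\qquad\forall k. \tag{19}$$

*Then there is a $C^\infty$ strongly concave $f$ on $\Re^n$, with Lipschitz gradient, such that for all $\beta,\sigma$ the method jams on (8) from some positive starting point.*

**Proof.** All statements concern large $k$. Set

$$t_k=c^Ty^k,\qquad z_k=\tfrac12-\tfrac1k,\qquad w_k=1-z_k-t_k,\qquad x^k=(Gy^k,z_k,w_k).$$

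Then $x^k>0$ and $x^k\to\bar x=(0,\frac12,\frac12)$. The numbers $t_k$ decay geometrically, whereas $\delta_k:=z_{k+1}-z_k=1/(k(k+1))$. Hence $\mu_k:=(w_k-w_{k+1})/w_k^\theta>0$. Let $N=\{1,\dots,n-2\}$.

*The reduced gradients.* Let $M=t_k^\theta D_{y^k}^{-1}G$, which takes only finitely many values. Every $\varphi\in K^*$ can be written as $M^T(Mu)^+$. Indeed, the optimality conditions of $\min\{\frac12\|q\|^2\mid M^Tq=\varphi,\ q\ge0\}$ give $q=(Mu)^+$. The map $u\mapsto M^T(Mu)^+$ is linear on each of finitely many polyhedral cones. By Hoffman's bound [5] for consistent linear systems, we may therefore take $\|u\|\le C\|\varphi\|$.

Apply this to $\varphi=t_k^\theta(H(y^k)\Delta^k+\mu_kc)$, which lies in $K^*$ and is $O(t_k)$. Define $r^k=(r_N,r_z,r_w)$ by

$$r_N=Mu,\qquad r_z=\delta_k+\mu_kz_k^\theta,\qquad r_w=-\big(z_k^\theta r_z+eD_{y^k}r_N\big)/w_k^\theta.$$

Then $ADr^k=0$ at $x^k$, and

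$$r^k/r_z=\big(0,\ 1,\ -(z_k/(1-z_k))^\theta\big)+O(k^2t_k). \tag{20}$$

In particular, $r_w<0$. The vector $D^{-1}\big((r^k)^+-(x^{k+1}-x^k)\big)$ therefore has the form $(q,\mu_k,\mu_k)$ with $G^Tq=\mu_kc$. Such a vector is orthogonal to $\ker A$. Hence

$$\Pi(x^k)(r^k)^+=x^{k+1}-x^k. \tag{21}$$

*The objective.* Let $\lambda(z)=z^\theta/(z^\theta+(1-z)^\theta)$. Near $\bar x$, define

$$f_0(x)=-\tfrac12(1-z)^2+(1-z)\lambda(z)\,ex_N-C\|x_N\|^2-(ex-1)^2.$$

In the coordinates $(x_N,z,ex)$, we see that $\nabla^2f_0(\bar x)$ is negative definite for large $C$. Set

$$g^k=(1-z_k)\big[\lambda(z_k)e^T+(1-\lambda(z_k))\,r^k/r_z\big].$$

By (20), $\varepsilon^k:=g^k-\nabla f_0(x^k)=O(k^2t_k)$.

Let $\chi$ be a $C^\infty$ function supported in $[-1,1]$ and equal to $1$ near $0$. Put

$$f_1(x)=f_0(x)+\sum_k\chi\big(4k^2(z-z_k)\big)\,(\varepsilon^k)^T(x-x^k).$$

The summands have disjoint supports, and each vanishes near $\bar x$. Since $\varepsilon^k$ decays geometrically, the series and all its derivatives converge uniformly on bounded sets. Thus $f_1$ is $C^\infty$ near $\bar x$, $\nabla f_1(x^k)=g^k$, and $f_1$ has the same quadratic Taylor polynomial $P$ at $\bar x$ as $f_0$.

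Finally, let $f=P+\chi(\|x-\bar x\|^2/\epsilon^2)(f_1-P)$. Its Hessian differs from that of $P$ by $O(\epsilon)$, uniformly on $\Re^n$. For small $\epsilon$, $f$ is strongly concave, has Lipschitz gradient, and equals $f_1$ near $\bar x$.

*The iterates.* By Lemma 1(a), $r(x^k)$ is a positive multiple of $r^k$. By (21), $d(x^k)$ is a positive multiple of $x^{k+1}-x^k$. The relative changes of $z$ and $w$ tend to zero, so (19) shows that the first trial point is $x^{k+1}$. It satisfies (3), because

$$\nabla f(x^k)^T(x^{k+1}-x^k)=(\tfrac12+o(1))\delta_k$$

and the Taylor remainder is $O(\delta_k^2)$. Thus the method started at $x^{k_0}$, with $k_0$ large, follows $\{x^k\}$. The limit is not stationary, since $(0,1,-1)$ is a feasible direction at $\bar x$ along which $f$ has derivative $\frac12$. ■

**Theorem 3** *Let $\theta>1$, $\theta\ne2$, and $s\in(0,1)$. There is a problem (1) with $n=8$ and a $C^\infty$ strongly concave objective with Lipschitz gradient on which, for all $\beta,\sigma$, the SPRG method jams from some positive starting point.*

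**Proof.** For small $\eta>0$, let $\kappa=\eta^{1/(2-\theta)}$ and

$$Gy=\big(y_1+y_2,\ \ y_1-y_2,\ \ y_3/\kappa,\ \ \kappa(y_1-y_3),\ \ \kappa(y_3+y_2),\ \ \kappa(y_3-y_2)\big).$$

The cone $K=\{y\mid|y_2|\le y_3\le y_1\}$ is generated by $(1,0,0)$ and $(1,\pm1,1)$. Multiplying a row by $\kappa$ multiplies its term in $H$ by $\kappa^{2-\theta}$, and does not affect its relative changes. So the six unscaled rows enter $H$ with weights $1,1,1/\eta,\eta,\eta,\eta$. We construct a sequence satisfying (19).

*A closed path.* Let $\xi=s/(2-s)<s$, and let $Q$ be a large even integer. Set

$$u_0=2,\qquad u_k=\sqrt{4+2\xi^2(Q-k)}\ \ (1\le k\le Q),\qquad \bar y^k=(u_k,\ (-1)^k\xi,\ 1).$$

The first coordinate makes one long jump and then returns slowly, with $\bar y^Q=\bar y^0$. For $0\le k<Q$, define

$$\psi_k=\frac{u_{k+1}-u_k-2\xi}{(u_k+\xi)^\theta},\qquad \psi_k'=\frac{u_{k+1}-u_k+2\xi}{(u_k-\xi)^\theta}.$$

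In some order, these are the changes of the first two rows in step $k$, divided by the $\theta$th powers of their values.

For $k\ge1$, the decrement $\delta=u_k-u_{k+1}=2\xi^2/(u_k+u_{k+1})$ satisfies $\delta\le\xi^2/2$ and $\delta u_k<2\xi^2$. The second inequality is equivalent to

$$(2\xi-\delta)(u_k+\xi)>(2\xi+\delta)(u_k-\xi),$$

and so $\psi_k'>-\psi_k>0$. For large $Q$ we also have $\psi_0'>\psi_0>0$. Furthermore, $\psi_0$ grows like $\sqrt Q$, whereas

$$\sum_{k=1}^{Q-1}|\psi_k|\le3\xi\sum_{i=1}^{Q-1}(4+2\xi^2i)^{-\theta/2}=o(\sqrt Q)$$

because $\theta>1$. Fix $Q$ large enough that also $\sum_k\psi_k>0$. We can then choose numbers $\omega_0,\dots,\omega_{Q-1}$ with $\sum_k\omega_k<0$ such that

$$\psi_k+\psi'_k>0,\qquad 2\psi_k+\omega_k>0,\qquad 2\psi_k'+\omega_k>0\qquad(0\le k<Q). \tag{22}$$

In step $k$, the unscaled row $y_3+(-1)^ky_2$ falls from $1+\xi$ to $1-\xi$, which is a relative decrease of exactly $s$. In step $0$, no other row decreases. In the remaining steps, two other rows decrease, by the fractions

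$$\frac{\delta}{u_k-1}\le\frac{\xi^2}2<s,\qquad \frac{2\xi+\delta}{u_k+\xi}<\xi<s.$$

*Opening the path into a spiral.* Let $\tau_0=1$ and $\tau_{k+1}=(1+\eta\omega_k)\tau_k$. Let $\xi_0,\dots,\xi_Q$ solve

$$(1+\eta\omega_k)(1-\xi_{k+1})=(1-s)(1+\xi_k),\qquad \xi_Q=\xi_0. \tag{23}$$

At $\eta=0$, the affine return map has slope $(1-s)^Q\ne1$, and the solution is $\xi_k\equiv\xi$. So (23) has a unique solution for small $\eta$, and $\xi_k\to\xi$ as $\eta\downarrow0$. Put

$$y^k=\tau_k\,(u_k,\ (-1)^k\xi_k,\ 1).$$

Then $Gy^k>0$ and $y^Q=\rho y^0$, where $\rho=\prod_k(1+\eta\omega_k)\in(0,1)$ for small $\eta$.

By (23), the row $y_3+(-1)^ky_2$ still decreases by exactly the fraction $s$. By continuity, all other relative decreases remain below $s$. This is the second condition in (19).

The third row contributes $\eta^{-1}\tau_k^{-\theta}(\tau_{k+1}-\tau_k)$ to the third component of $H(y^k)\Delta^k$, and this tends to $\omega_k$. The last three rows contribute $O(\eta)$. Hence the inner products of $H(y^k)\Delta^k$ with the three generators of $K$ tend, in some order, to the three positive numbers in (22). This gives the first condition in (19) for small $\eta$.

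Extend the sequence by $y^{k+Q}=\rho y^k$. Both conditions persist by homogeneity, and Lemma 3 applies. ■

For $\theta=2$, scaling a row does not change its weight in $H$, but repeating it does. Take $\eta=1/\nu$ for a large integer $\nu$, and repeat the six unscaled rows $\nu,\nu,\nu^2,1,1,1$ times. The same proof gives jamming, for any $s\in(0,1)$, on a polytope of dimension four. Thus the bound $1/n$ in Theorem 1 cannot be replaced by a positive function of $\dim X$.

## 6 Conclusions and Future Directions

For the direction (2) and positive starting points, nondegeneracy can be removed from Tseng's convergence theorem at no cost when $\theta=1$ and $s<1$. When $\theta=2$, the cost is a step fraction of order $1/n$. For any other exponent, no step fraction depending only on $\theta$ and $n\ge8$ suffices. Our objectives are linear or strongly concave, so the Lipschitz and error bound assumptions of [11, Section 5] do not prevent jamming.

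Several questions remain. For $\theta\ne2$, does some fraction depending only on $\theta$ and $n$ suffice if the objective is linear? What is the best constant in the threshold for $\theta=2$? Our value of $C_2$ is very large, and we have not tried to reduce it. Our polytopes contain redundant inequalities; can these be avoided? Finally, does the sublinear rate of [11, Theorem 2] hold for $\theta=1$ under degeneracy?
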